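# Sparse Covariance Matrix Estimation Below Four Moments: A Polynomial-Time Rate and a Matching Statistical Query Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study spectral-norm estimation of a $d\times d$ covariance matrix with at most $s$ nonzero off-diagonal entries from $n$ independent, uncontaminated observations. We assume that all unit linear forms have bounded $p$-th moments and that the $L_p$ norm of the largest coordinate is polylogarithmic in $d$. For $p=4$, thresholding attains the minimax rate. For every $2<p<4$, we show that the statistical and computational rates separate, already at constant confidence. Let $\theta=(6p-8)/(7p-12)\in(1,2)$ and $n,d\gtrsim s^\theta$. Up to logarithmic factors, the minimax error is $(s/n)^{1-2/p}$, a new polynomial-time estimator attains $(s^\theta/n)^{1-2/p}$, and no statistical query algorithm with polynomially many queries does better. Under the planted clique conjecture, with $n$ and $d$ polynomial in $s$, the exponent $\theta$ is optimal among all polynomial-time estimators that tolerate a specified departure from sparsity, polynomially smaller than the minimax error. For exactly sparse matrices and $p<8/3$, the conjecture gives a polynomial gap with a smaller exponent.

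Keywords: Heavy tails, fourth moment, sparse covariance, statistical queries, planted clique.

## I. Introduction

Principal component analysis, discriminant analysis and portfolio selection all start from an estimated covariance matrix, and their accuracy is commonly controlled by its spectral-norm error. When the dimension $d$ exceeds the sample size $n$, this error can be small only under a structural assumption such as sparsity. For light-tailed data, sparsity comes at no computational cost, since thresholding the sample covariance is minimax optimal [2], [3].

Many data sets have heavy tails. With four moments, the usual remedy is to estimate each entry robustly and then threshold [4], [5]. The manuscript [1], which is our starting point, combines an entrywise Huber loss with an $\ell_1$ penalty and obtains the Gaussian Frobenius rate. It also asks in passing about the loss of optimality below four moments. This regime is relevant: Student's distribution with four degrees of freedom, cited there as a model for asset returns, has a finite $p$-th moment only for $p<4$.

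Sparsity can be measured in several ways. One may bound the number of nonzero entries in each row [2], or confine them to a small submatrix [6]. As advocated in [1], we bound only their total number and allow any pattern. Our count $s$ excludes the diagonal, so that $s\ll d$ is possible.

With $p\in(2,4]$ moments, each entry can be estimated to accuracy $(\log d/n)^\gamma$, where $\gamma=1-2/p$ [5]. Thresholding then guarantees spectral error $\sqrt s(\log d/n)^\gamma$. If the moment bound holds for all linear forms, as in [7]–[9], exhaustive search improves this to $(s\log d/n)^\gamma$. The two bounds agree at $p=4$ and differ polynomially below it. We ask how much of the improvement can be obtained efficiently.

Computational barriers in robust estimation have been studied under contamination [10]–[12] and at exponentially small failure probability [13]. The latter paper observes that at constant confidence, classical estimators are typically both optimal and efficient. For sparse Gaussian covariances, Cai and Wu [14] found a barrier for *detection*, and noted that *estimation* has none.

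In this paper we show that heavy tails alone create a barrier for estimation at constant confidence, and we determine its exponent in the statistical query model. Write the error as $(s^{e}/n)^\gamma$, up to logarithms. Under Assumption 1 below with polylogarithmic $B$, and for $n,d\gtrsim s^\theta$, the exponent $e$ is as follows.

| | $e$ | $p=4$ | $p=3$ | $p=5/2$ | $p\downarrow2$ |
|---|---|---|---|---|---|
| Unrestricted computation | $1$ | $1$ | $1$ | $1$ | $1$ |
| Our estimator and query lower bound | $\theta=\frac{6p-8}{7p-12}$ | $1$ | $10/9$ | $14/11$ | $2$ |
| Guarantee of entrywise thresholding | $\frac{p}{2p-4}$ | $1$ | $3/2$ | $5/2$ | $\infty$ |

The lower bound rests on the following idea. A rank-one spike on $\kappa$ unknown coordinates is believed to be hard to detect from $\kappa^2$ observations [15]–[17]. It has about $\kappa^2$ nonzero entries, so by itself it gives no gap. However, it is within relative spectral distance about $\nu^{-1/2}$ of a graph of degree $\nu$, which has only $\kappa\nu$ nonzero entries. We put the spike in a mixture component that occurs about $\kappa^2$ times in the sample. We put the difference between the graph and the spike in a rarer, heavier component that occurs about $\nu$ times, too seldom to reveal the edges.

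The total covariance is then exactly sparse. Sparsity requires $\kappa\nu\lesssim s$, and the moment bound requires $(\kappa^2/\nu)^\gamma\lesssim\sqrt\nu$. Together they allow $\kappa^2\approx s^\theta$, which exceeds $s$ precisely when $p<4$. Our estimator matches the bound by truncating the data at these same two scales.

A randomly thinned block also appears as a prior in [14]. What is new here, to our knowledge, is its division between two tail scales, the matching estimator, and the exponent $\theta$. The unrestricted rate follows from standard arguments and is included as a benchmark.

**Notations.** For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are entrywise, and $\|\cdot\|_{1,\mathrm{off}}$ omits the diagonal. A symmetric matrix is *$s$-sparse* if it has at most $s$ nonzero off-diagonal entries. Error always means spectral-norm error. We take $d\ge3$ and $s\ge1$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$.

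## II. Problem Formulation

We observe i.i.d. zero-mean vectors $x_1,\dots,x_n\in\mathbb R^d$ with covariance $\Sigma^*$. Fix $p\in(2,4]$ and put
$$\gamma=1-\frac2p,\qquad \theta=\frac{2+4\gamma}{1+6\gamma}=\frac{6p-8}{7p-12},\qquad m=s^\theta,\qquad D=\frac{s}{\sqrt m}.$$
Then $1\le D\le m$, and the choice of $\theta$ gives
$$(m/D)^\gamma=\sqrt D. \tag{1}$$

For $r\ge1$, define
$$Y_r=\frac1n\sum_{i=1}^n \min\Big\{1,\frac{\alpha_r}{\|x_i\|_\infty^2}\Big\}\,x_ix_i^\top,\qquad \alpha_r=\Big(\frac{n}{r\log d}\Big)^{2/p}.$$
Thus each observation receives a single Huber weight, as in the norm shrinkage of [18]. With $B$ from Assumption 1 below, let
$$R=6B^{p-2}\Big(\frac{m\log d}{n}\Big)^\gamma,\qquad \lambda=\frac{2R}{D}.$$

The estimator has two steps. The first soft-thresholds the lightly truncated matrix $Y_D$:
$$\widetilde\Sigma=\arg\min_\Sigma\Big\{\tfrac12\|Y_D-\Sigma\|_F^2+\lambda\|\Sigma\|_{1,\mathrm{off}}\Big\}. \tag{2}$$
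The second corrects the result using the more strongly truncated matrix $Y_m$. It finds symmetric $\widehat H,\widehat E$ such that
$$\|\widehat H\|_1\le4R\sqrt m,\qquad \|\widehat E\|_2\le4R,\qquad \|Y_m-\widetilde\Sigma-\widehat H-\widehat E\|_\infty\le R/\sqrt m, \tag{3}$$
and returns $\widehat\Sigma=\widetilde\Sigma+\widehat H$. If (3) is infeasible, it returns $\widetilde\Sigma$. Problem (3) is a semidefinite program. Meeting its constraints within a factor of two changes only constants below, so the estimator can be computed in polynomial time.

We use two standard frameworks for lower bounds.

*Statistical queries* [19]. The algorithm adaptively submits functions $f:\mathbb R^d\to[0,1]$. Writing $Pf=\mathbb E_Pf$, the oracle $\mathrm{VSTAT}(n)$ returns any number within
$$\max\Big\{1/n,\ \sqrt{Pf(1-Pf)/n}\Big\}$$
of $Pf$. The algorithm *achieves error $\varrho$* on a class if its error is at most $\varrho$ with probability at least $2/3$, for every distribution in the class and every such oracle.

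*The planted clique conjecture.* For every fixed $\eta\in(0,1/2)$, no randomized polynomial-time test distinguishes $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/2-\eta}\rceil$ random vertices, with error probabilities summing to at most $1/2$ for all large $N$. As is customary, we allow real arithmetic and Gaussian sampling; see [20] for discretization.

## III. Theoretical Results

**Assumption 1.** *The observations satisfy $\mathbb Ex=0$ and*

*(i) $\mathbb E|\langle v,x\rangle|^p\le1$ for every unit vector $v$;*

*(ii) $\mathbb E\|x\|_\infty^p\le B^p$, where $B\ge1$.*

**Assumption 2.** *There is an $s$-sparse matrix $\Sigma^\circ$ with $\|\Sigma^*-\Sigma^\circ\|_2\le\zeta$.*

Let $\mathcal P(s,B,\zeta)$ be the class of distributions satisfying both assumptions. Exact sparsity is the case $\zeta=0$. Our estimator tolerates every $\zeta$ up to
$$\zeta_*=(D/n)^\gamma\le(\sqrt s/n)^\gamma .$$

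**Remark 3.** The constant $1$ in (i) fixes the scale. Envelope conditions such as (ii) are common in high dimensions [21]. Given (i), condition (ii) holds with $B\lesssim\sqrt{\log d}$ for Gaussian scale mixtures, including multivariate Student distributions with more than $p$ degrees of freedom. For independent heavy-tailed coordinates, $B$ can be polynomial in $d$. Only the guarantee for our estimator uses (ii).

The first lemma separates the error of $Y_r$ into a bias that is small in spectral norm and a noise that is small entrywise.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold with $\zeta\le\zeta_*$. With probability at least $1-1/d$, there are symmetric matrices $E_r,N_r$ with $Y_r=\Sigma^\circ+E_r+N_r$ for $r\in\{D,m\}$ and*
$$\|E_D\|_2\le\frac R{\sqrt D},\quad \|N_D\|_\infty\le\frac RD,\quad \|E_m\|_2\le R,\quad \|N_m\|_\infty\le\frac R{\sqrt m}. \tag{4}$$
*For $p<4$, matrices satisfying (4) with $CR$ in place of $R$ can be obtained from $O(d^2\log(2n))$ queries to $\mathrm{VSTAT}(n)$.*

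*Proof:* Put $h=r\log d/n$, so that $\alpha_r=h^{-2/p}=h^{\gamma-1}$. Take $E_r=\mathbb EY_r-\Sigma^\circ$ and $N_r=Y_r-\mathbb EY_r$. For a unit vector $v$, Hölder's and Markov's inequalities give
$$0\le v^\top(\Sigma^*-\mathbb EY_r)v\le\Pr(\|x\|_\infty^2>\alpha_r)^\gamma\le B^{p-2}h^\gamma .$$
Since $\zeta_*\le h^\gamma$, we get $\|E_r\|_2\le2B^{p-2}h^\gamma$.

The $(j,l)$ entry of $Y_r$ averages copies of a variable $y$ with $|y|\le\min\{\alpha_r,|x_jx_l|\}$. Hence $\mathbb E|y|^{p/2}\le1$ and $\mathbb Ey^2\le\alpha_r^{2-p/2}=h^{2\gamma-1}$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|(N_r)_{jl}|\le\sqrt{2h^{2\gamma-1}t/n}+2h^{\gamma-1}t/(3n). \tag{5}$$
At $t=4\log d$, the right side is at most $6h^\gamma/\sqrt r$. A union bound over $d(d+1)$ entries, together with (1), gives (4).

For the query version we use dyadic slices, as in [22]. If $\alpha_r\le1$, query $y_\pm/\alpha_r$. Otherwise, split $y_+$ and $y_-$ into the ranges $[0,1]$ and $(2^{i-1},2^i]$ for $1\le i\le\lceil\log_2\alpha_r\rceil$, and query each slice after rescaling it to $[0,1]$. Slice $i$ has probability $O(2^{-ip/2})$, so it contributes error $O(2^{i(1-p/4)}/\sqrt n+2^i/n)$. In either case the total error is $O(\alpha_r^{1-p/4}/\sqrt n+\alpha_r/n)=O(h^\gamma/\sqrt r)$. ■

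The rest of the analysis of the estimator is deterministic.

**Proposition 5.** *Suppose (4) holds for some $R>0$, and (2)–(3) are run with this $R$. Then (3) is feasible, and every solution satisfies*
$$\|\widehat\Sigma-\Sigma^\circ\|_2\le23R\sqrt{1+\log_2m}.$$

The next proposition gives the benchmark without computational constraints.

**Proposition 6.** *Under Assumptions 1(i) and 2, for each $\delta\in(0,1)$ there is an estimator whose error is at most*
$$C\zeta+C\Big(\frac{s\log d+\log(1/\delta)}{n}\Big)^\gamma$$
*with probability at least $1-\delta$. Conversely, let $s\ge C$, $d\ge16s$ and $n\ge s\log d$. For every estimator, some distribution in $\mathcal P(s,1,0)$ makes its error at least $c(s\log(d/s)/n)^\gamma$ with probability at least $1/2$.*

We now build the hard instances. Let $\kappa\le d$ be a positive integer and $\nu=s/(2\kappa)$, and suppose that
$$36\log(8\kappa)\le\nu\le\kappa. \tag{6}$$
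Let $u=\kappa^{-1/2}(1,\dots,1)^\top\in\mathbb R^\kappa$.

**Lemma 7.** *Under (6), there is an $s$-sparse $\kappa\times\kappa$ matrix $G$, with zero diagonal and entries in $\{0,1/\nu\}$, such that*
$$\|G-uu^\top\|_2\le3\sqrt{\log(8\kappa)/\nu}\le1/2 .$$

*Proof:* Let $\nu G$ be the adjacency matrix of a random graph with edge probability $\nu/\kappa$. By Markov's inequality, it is $s$-sparse with probability at least $1/2$. The matrix Bernstein inequality [23] gives
$$\Pr(\nu\|G-\mathbb EG\|_2\ge t)\le2\kappa\exp\{-t^2/(2\nu+2t/3)\}.$$
This is at most $1/4$ at $t=2\sqrt{\nu\log(8\kappa)}$. Finally, $\mathbb EG=uu^\top-I/\kappa$. ■

Fix such a $G$. An injection $U:[\kappa]\to[d]$ places $u$ and $G$ on $\kappa$ of the $d$ coordinates, and we keep the same symbols after padding with zeros. Given $h_1,h_2\in(0,1/4]$ and $\vartheta>0$, put $h_0=1-h_1-h_2$ and
$$A_0=0,\qquad A_1=\vartheta uu^\top,\qquad A_2=\vartheta(h_1/h_2)^\gamma(G-uu^\top).$$
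Provided that $\|A_1\|_2,\|A_2\|_2\le1/2$, define the Gaussian mixtures
$$P_U=\sum_{i=0}^2h_i\,\mathcal N\big(0,\sigma_i^2(I+A_i)\big),\qquad P_0=\sum_{i=0}^2h_i\,\mathcal N(0,\sigma_i^2I),\qquad \sigma_i^2=\frac{c_0h_i^{-2/p}}{\log d}. \tag{7}$$
Under either mixture, both moments in Assumption 1 are at most $\sum_ih_i(C\sigma_i^2\log d)^{p/2}=3(Cc_0)^{p/2}$. We fix $c_0\le1$ so that this is at most $1/2$.

Since $h_i\sigma_i^2=c_0h_i^\gamma/\log d$, the two multiples of $uu^\top$ cancel, and
$$\mathrm{Cov}(P_U)-\mathrm{Cov}(P_0)=\tau G,\qquad \tau=\frac{c_0\vartheta h_1^\gamma}{\log d}. \tag{8}$$
Therefore $P_0,P_U\in\mathcal P(s,1,0)$, and their covariances are at least $\tau/2$ apart. Both computational lower bounds come from this pair.

**Proposition 8.** *Let $s\ge C$ and $n,d\ge16s^\theta$, and let $k\ge\log d$ be an even integer. No algorithm making at most $2^{k-2}$ queries to $\mathrm{VSTAT}(n)$ achieves error*
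$$\frac{c}{k\log d}\Big(\frac{s^\theta}{n}\Big)^\gamma$$
*on $\mathcal P(s,1,0)$.*

**Proposition 9.** *Assume the planted clique conjecture. Fix $b\in[0,2)$ such that*
$$\beta:=\frac{2+4\gamma b}{1+4\gamma}>1 .$$
*Fix $\varepsilon>0$ and $a,a'>\beta$, and let $n=\lceil s^a\rceil$ and $d=\lceil s^{a'}\rceil$. No randomized polynomial-time estimator has error at most $(s^{\beta-\varepsilon}/n)^\gamma$ for all large $s$ in either of the following senses:*

*(i) with probability at least $4/5$, uniformly over $\mathcal P(s,1,(s^b/n)^\gamma)$;*

*(ii) with probability at least $1-e^{-s^b}/5$, uniformly over $\mathcal P(s,1,0)$.*

Propositions 5, 6, 8 and 9 are proved in the Appendix. Together they give the main result.

**Theorem 10.** *(statistical and computational rates) Let $2<p<4$, $B\ge1$ and $0\le\zeta\le\zeta_*$. Suppose $s\ge C$, $d\ge16s^\theta$ and $n\ge\max\{16s^\theta,s\log d\}$. The following hold on $\mathcal P(s,B,\zeta)$.*

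*(a) The minimax error at confidence $2/3$ is of order $(s\log d/n)^\gamma$.*

*(b) With probability at least $1-1/d$, the polynomial-time estimator (2)–(3) satisfies*
$$\|\widehat\Sigma-\Sigma^*\|_2\lesssim B^{p-2}\sqrt{\log s}\,\Big(\frac{s^\theta\log d}{n}\Big)^\gamma .$$
*The same error is achieved with $O(d^2\log n)$ queries to $\mathrm{VSTAT}(n)$.*

*(c) No algorithm making at most $(nd)^{\log(nd)}$ queries to $\mathrm{VSTAT}(n)$ achieves error*
$$\frac{c}{\log^3(nd)}\Big(\frac{s^\theta}{n}\Big)^\gamma .$$

*(d) Assume the planted clique conjecture. Fix $\varepsilon>0$ and $a,a'>\theta$, and let $n=\lceil s^a\rceil$ and $d=\lceil s^{a'}\rceil$. If $\zeta=\zeta_*$, no polynomial-time estimator has error at most $(s^{\theta-\varepsilon}/n)^\gamma$ at confidence $0.95$ for all large $s$. If $\zeta=0$ and $p<8/3$, the same holds with $2p/(5p-8)>1$ in place of $\theta$ in the error bound.*

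*Proof:* Part (a) follows from Proposition 6, because $\zeta_*\le(s/n)^\gamma$ and $\log(d/s)\ge(1-1/\theta)\log d$. Part (b) follows from Lemma 4, Proposition 5 and $\zeta\le R$. Part (c) is Proposition 8 with $k=2\lceil\log^2(nd)\rceil+2$. For (d), apply Proposition 9(i) with $b=1-\theta/2$, which gives $\beta=\theta$ and $s^b=D$. Then apply Proposition 9(ii) with $b=0$, which gives $\beta=2p/(5p-8)\le\theta$. ■

**Remark 11.** The bound for $\widehat\Sigma$ in (b) also holds at $p=4$, where $\theta=1$ and the polynomial gap closes. The estimator can be made positive semidefinite by setting its negative eigenvalues to zero, which at most doubles the error.

The gap does not depend on Assumption 1(ii). The upper bound in (a) does not use it, and lower bounds pass to larger classes.

On the exactly sparse class, Proposition 9(ii) gives the full exponent $\theta$ for every $p<4$ against estimators with failure probability at most $e^{-D}/5$. We do not claim that our estimator reaches this confidence.

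## IV. Conclusion

In the model studied here, four moments are the exact threshold for attaining the minimax spectral rate, up to logarithms, with polynomially many statistical queries. Below four moments, and with polylogarithmic $B$, the effective dimension rises from $s$ to $s^{(6p-8)/(7p-12)}$. Thresholding followed by one semidefinite program attains this rate.

Some limitations remain. The estimator is tuned using $s$, $p$, $B$ and the scale. Without the envelope condition, the gap persists but its exact exponent is unknown. For exactly sparse matrices at constant confidence, our lower bound is tight in the statistical query model, while the planted clique bound covers only $p<8/3$ and has a smaller exponent.

## Appendix

The following lemma uses the split into light and heavy pairs from [24].

**Lemma 12.** *If $\Delta=E+N$ is symmetric and $m\ge1$, then*
$$\|\Delta\|_2\le\|\Delta\|_1/\sqrt m+2\sqrt m\,\|N\|_\infty+\sqrt{1+\log_2m}\,\|E\|_2 .$$

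*Proof:* Fix a unit vector $v$. For integers $t\ge0$, let
$$I_t=\{j:2^{-t-1}<|v_j|\le2^{-t}\},\qquad J_t=\{l:|v_l|>2^t/\sqrt m\}.$$
Put $M=\sum_tv_{I_t}v_{J_t}^\top$, where $v_J$ is $v$ with the entries outside $J$ set to zero. Then $\|vv^\top-M\|_\infty\le1/\sqrt m$.

Every nonzero entry of $M$ exceeds $1/(2\sqrt m)$ in absolute value. Hence $\|M\|_1\le2\sqrt m\|M\|_F^2\le2\sqrt m$. At most $1+\log_2m$ of the sets $J_t$ are nonempty, and the $I_t$ are disjoint, so Cauchy–Schwarz gives $\|M\|_*\le\sqrt{1+\log_2m}$. The claim follows from
$$v^\top\Delta v=\langle vv^\top-M,\Delta\rangle+\langle M,N\rangle+\langle M,E\rangle .\qquad■$$

### A. Proof of Proposition 5

Write $e_{jl}=(E_D)_{jl}$. We have $\|N_D\|_\infty\le\lambda/2$ and $|e_{jl}|\le\lambda/2+e_{jl}^2/(2\lambda)$. Since (2) soft-thresholds the off-diagonal entries at level $\lambda$,
$$|\Sigma^\circ_{jl}-\widetilde\Sigma_{jl}|\le\frac{e_{jl}^2}{2\lambda}+\begin{cases}0,& j\ne l,\ \Sigma^\circ_{jl}=0,\\ 2\lambda,& j\ne l,\ \Sigma^\circ_{jl}\ne0,\\ \lambda,& j=l.\end{cases}$$
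On the off-diagonal support of $\Sigma^\circ$, let $H$ equal $\Sigma^\circ-\widetilde\Sigma$ clipped to $[-2\lambda,2\lambda]$, and let $H$ be zero elsewhere. Put $F=\Sigma^\circ-\widetilde\Sigma-H$. Then
$$\|H\|_1\le2\lambda s=4R\sqrt m .$$
Each row of $E_D$ has squared Euclidean norm at most $R^2/D$. As $F$ is symmetric,
$$\|F\|_2\le\max_j\sum_l|F_{jl}|\le\lambda+\frac{R^2}{2\lambda D}=\frac{2R}{D}+\frac R4\le3R .$$
Since $Y_m-\widetilde\Sigma=H+(F+E_m)+N_m$, the pair $(H,F+E_m)$ satisfies (3).

For any solution of (3), the matrix $\Delta=\widehat H-H$ therefore has $\|\Delta\|_1\le8R\sqrt m$. It can also be written as $E+N$ with $\|E\|_2\le8R$ and $\|N\|_\infty\le2R/\sqrt m$. Lemma 12 gives
$$\|\Delta\|_2\le12R+8R\sqrt{1+\log_2m}.$$
Finally, $\widehat\Sigma-\Sigma^\circ=\Delta-F$. ■

### B. Proof of Proposition 6

*Upper bound.* Let $\mathcal V$ be a union of $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\min\{2s,d\}$, with $|\mathcal V|\le(9d)^{2s}$. Put $t=\log(2|\mathcal V|/\delta)$, $h=t/n$, and
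$$q(v)=\frac1n\sum_{i=1}^n\min\{\langle v,x_i\rangle^2,h^{\gamma-1}\}.$$
By Assumption 1(i), each summand has bias at most $h^\gamma$ and second moment at most $h^{2\gamma-1}$. Bernstein's inequality, in the form (5), shows that $|q(v)-v^\top\Sigma^*v|\le4h^\gamma$ for all $v\in\mathcal V$, with probability at least $1-\delta$.

Let $\check\Sigma$ minimize $\max_{v\in\mathcal V}|v^\top\Sigma v-q(v)|$ over $s$-sparse matrices $\Sigma$. Then $\Delta=\check\Sigma-\Sigma^\circ$ satisfies $|v^\top\Delta v|\le8h^\gamma+2\zeta$ on $\mathcal V$. It is $2s$-sparse, so after a permutation it is block diagonal with blocks of size at most $2s$. The net bound on each block gives $\|\Delta\|_2\le16h^\gamma+4\zeta$.

*Lower bound.* Put $r=\lfloor s/2\rfloor$. The sparse Varshamov–Gilbert bound gives $M$ subsets $J\subset\{2,\dots,d\}$ of size $r$, with pairwise symmetric differences of size at least $r/2$ and $\log M\ge cr\log(d/r)$. For each $J$, let
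$$g\sim\mathcal N(0,I+A_J),\qquad A_J=\frac{e_1\mathbf 1_J^\top+\mathbf 1_Je_1^\top}{2\sqrt r}.$$
Let $x=c_1h^{-1/p}\,\mathrm{sign}(g)$ with probability $h$, and $x=0$ otherwise.

To check the moments, write $g=g'+g''$ with independent $g'\sim\mathcal N(0,I/2)$ and $g''\sim\mathcal N(0,I/2+A_J)$. Given $g''$, the signs are independent with means $\mathrm{erf}(g_j'')$. For unit $v$, the function $\sum_jv_j\,\mathrm{erf}(g''_j)$ is centered and $2$-Lipschitz. Hoeffding's inequality and Gaussian concentration thus give $\mathbb E\langle v,\mathrm{sign}(g)\rangle^4\le C$. So Assumption 1 holds with $B=1$ when $c_1$ is small.

The off-diagonal covariances of $x$ are $c_1^2h^\gamma(2/\pi)\arcsin\big((A_J)_{jl}\big)$. The covariance matrices are therefore $s$-sparse, and their first rows are pairwise at least $ch^\gamma$ apart in Euclidean norm. By convexity and data processing, the Kullback–Leibler divergence of the sample from the version with $A_J=0$ is at most $\frac{nh}2\log(4/3)$. Take $h=c_2r\log(d/r)/n\le1$ with $c_2$ small, and apply Fano's inequality. ■

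### C. Proof of Proposition 8

*Parameters.* In (7), take
$$\kappa=\lceil\sqrt m\rceil,\qquad h_1=\kappa^2/n,\qquad h_2=\nu/n,\qquad \vartheta=c_1/k,$$
where $c_1$ is small. Then $\kappa^2\le4m\le d$ and $D/4\le\nu\le\kappa$. Hence (6) holds for large $s$, and $h_1,h_2\le1/4$. By (1),
$$(h_1/h_2)^\gamma\le(16m/D)^\gamma\le8\sqrt\nu .$$
Using Lemma 7, $\|G-uu^\top\|_\infty\le1/\nu$ and $k\ge\log d$, we obtain for $i=1,2$
$$h_i\|A_i\|_\infty^2\le\frac{64\vartheta^2}{n},\qquad \|A_i\|_2^2\le576\,\vartheta^2\log(8\kappa)\le\frac1{4k}. \tag{9}$$

*Correlations.* Attach to each observation the label of its mixture component. Let $L_U$ be the likelihood ratio of the labelled $P_U$ to the labelled $P_0$. For independent uniform injections $U,U'$, Gaussian integration gives
$$\chi:=\mathbb E_0[(L_U-1)(L_{U'}-1)]=\sum_{i=1}^2h_i\big(\det(I-A_iA_i')^{-1/2}-1\big).$$
Let $J$ be the intersection of the ranges of $U$ and $U'$, and let $t=|J|$. Put $X_i=(A_i)_{JJ}(A_i')_{JJ}$. By cyclicity of the trace, $\mathrm{tr}\,(A_iA_i')^j=\mathrm{tr}\,X_i^j$ for all $j\ge1$. Also $\|X_i\|_2\le1/4$ and
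$$y_i:=\|X_i\|_*\le\|(A_i)_{JJ}\|_F\|(A_i')_{JJ}\|_F\le\min\{t^2\|A_i\|_\infty^2,\ t/k\}.$$
The power series of the logarithm gives $|\log\det(I-A_iA_i')|\le2y_i$. Hence, by (9),
$$|\chi|\le\sum_{i=1}^2h_iy_ie^{y_i}\le128\,\vartheta^2t^2e^{t/k}/n .$$
Since $\Pr(t\ge j)\le\binom\kappa j(\kappa/d)^j\le1/j!$, we have $\mathbb E[t^{2k}e^t]\le(2k)!\,\mathbb Ee^{2t}\le(2k)^{2k}e^{e^2}$. For small $c_1$ it follows that
$$\mathbb E\chi^k\le(512c_1^2/n)^ke^{e^2}\le(8n)^{-k}. \tag{10}$$

*Queries.* We pass from (10) to a query bound by the moment argument of [25]. Fix a query $f$ and let $v=P_0f(1-P_0f)$, which bounds its variance under $P_0$. By Cauchy–Schwarz in $L^2(P_0^{\otimes k})$,
$$\mathbb E_U(P_Uf-P_0f)^k=\big\langle(f-P_0f)^{\otimes k},\ \mathbb E_U(L_U-1)^{\otimes k}\big\rangle\le v^{k/2}(\mathbb E\chi^k)^{1/2}\le\Big(\frac v{8n}\Big)^{k/2}.$$
So $w=|P_Uf-P_0f|$ satisfies $2nw^2\le v$, except with probability $2^{-k}$ over $U$. Because $v\le P_Uf(1-P_Uf)+w$, this inequality implies
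$$w\le\max\Big\{1/n,\ \sqrt{P_Uf(1-P_Uf)/n}\Big\}.$$
In that case $P_0f$ is an admissible answer under $P_U$.

Let the oracle answer $P_0f$ whenever this is admissible, and the true mean otherwise. Fix the algorithm's random seed and take a union bound over the queries it makes under $P_0$. With probability at least $3/4$ over $U$, its runs under $P_0$ and $P_U$ coincide. By (8), one output cannot be within $\tau/5$ of both covariances. The two success probabilities, averaged over $U$, therefore sum to at most $5/4<4/3$. Finally, $\tau\ge c(m/n)^\gamma/(k\log d)$. ■

### D. Proof of Proposition 9

Note that $b<\beta<2$. Choose $\eta>0$ with $\beta(1-2\eta)>1$ and $2\eta\beta<\varepsilon\gamma$. Given a graph on $N$ vertices, set
$$s=\lceil N^{1/\beta}\rceil,\qquad h_1=\frac N{4n},\qquad h_2=\frac{s^b}{2n}.$$
For large $N$, we have $d\ge N$ and $h_1,h_2\le1/4$. Let $\bar P_U$ and $\bar P_0$ be the mixtures (7) conditioned on the label not being $2$. Step 1 is a version of the known reductions to spiked Gaussian models [17], [20].

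*Step 1: from the graph to spiked Gaussian vectors.* Keep the part of the adjacency matrix whose rows are the first $\lfloor N/2\rfloor$ vertices and whose columns are the others. Under the alternative, the clique meets these two sets in $T$ and $S$. With probability $1-o(1)$, both sizes lie between $N^{1/2-\eta}/3$ and $N^{1/2-\eta}$, and we condition on such $T$ and $S$. The entries equal one on $T\times S$ and are independent fair bits elsewhere. Under the null, put $T=S=\emptyset$.

Let $\phi$ be the standard normal density and $\mu=1/(8\sqrt{\log N})$. Let $f_1$ be the density of $\mathcal N(\mu,1)$ conditioned to be at most $4\sqrt{\log N}$. The discarded mass is at most $N^{-4}$, so
$$f_1\le e^{1/2}(1-N^{-4})^{-1}\phi\le2\phi .$$
Hence $f_0=2\phi-f_1$ is also a density, and both can be sampled by rejection from $\phi$. Replace each bit $z$ by a draw from $f_z$. Up to total variation $o(1)$, the result is $X=\mu\mathbf 1_T\mathbf 1_S^\top+\Gamma$, where $\Gamma$ has independent standard normal entries.

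Draw an $N\times\lfloor N/2\rfloor$ matrix $W$ with independent $\mathcal N(0,1/(9N))$ entries. With probability $1-o(1)$, we have $\|W\|_2\le1$. On this event, use a fresh standard Gaussian matrix $\Gamma'$ to form
$$Z=WX+(I-WW^\top)^{1/2}\Gamma'=\mu(W\mathbf 1_T)\mathbf 1_S^\top+\Gamma''.$$
Given $W$, the matrix $\Gamma''$ is standard Gaussian. Append independent standard Gaussian columns until there are $d$ in total. Up to total variation $o(1)$, the $N$ rows of $Z$ are then i.i.d. Their law is $\mathcal N(0,I)$ under the null, and $\mathcal N(0,I+\vartheta uu^\top)$ under the alternative, where
$$\kappa=|S|,\qquad u=\mathbf 1_S/\sqrt\kappa,\qquad \vartheta=\frac{\mu^2|T||S|}{9N}\asymp\frac{N^{-2\eta}}{\log N}.$$

*Step 2: the heavy-tailed sample.* Draw $n$ independent labels from $\{0,1\}$, with probabilities proportional to $h_0$ and $h_1$. For label $0$, output a fresh $\mathcal N(0,\sigma_0^2I)$ vector. For label $1$, output $\sigma_1$ times an unused row of $Z$. The expected number of rows needed is at most $N/3$, so they suffice with probability $1-o(1)$. The output is thus within $o(1)$ in total variation of $\bar P_0^{\otimes n}$ under the null, and of $\bar P_U^{\otimes n}$ under the alternative, for any $U$ with range $S$. The procedure does not use $S$, $\vartheta$ or $G$.

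*Step 3: the mixtures are admissible.* The degree $\nu=s/(2\kappa)$ grows polynomially because $\beta<2$. It is at most $\kappa$ because $\beta(1-2\eta)>1$. So (6) holds for large $N$. Since $\kappa\le s^{\beta/2}$, the definition of $\beta$ gives
$$(h_1/h_2)^\gamma\le s^{(\beta-b)\gamma}=s^{(1-\beta/2)/2}\le\sqrt{2\nu}.$$
Therefore $\|A_1\|_2=\vartheta$ and $\|A_2\|_2\le3\vartheta\sqrt{2\log(8\kappa)}$ both tend to zero, and (7)–(8) apply. Writing $\varrho=(s^{\beta-\varepsilon}/n)^\gamma$, we also have
$$\frac\tau\varrho\gtrsim\frac{s^{\varepsilon\gamma-2\eta\beta}}{\log N\log d}\to\infty. \tag{11}$$

*Step 4: proof of (i).* Conditioning at most doubles the moments, so $\bar P_0$ and $\bar P_U$ satisfy Assumption 1 with $B=1$. The covariance of $\bar P_0$ is a known multiple of $I$, and
$$\mathrm{Cov}(\bar P_U)=\mathrm{Cov}(\bar P_0)+\frac{\tau}{1-h_2}uu^\top .$$
Replacing $uu^\top$ by $G$ makes this matrix $s$-sparse and changes it in spectral norm by
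$$\frac{h_2\sigma_2^2\|A_2\|_2}{1-h_2}\le h_2^\gamma\le(s^b/n)^\gamma .$$
Thus both distributions belong to the class in (i). Run the supposed estimator on the sample from Step 2, and declare a clique if its output is farther than $\varrho$ from $\mathrm{Cov}(\bar P_0)$. By (11), the error probabilities sum to at most $2/5+o(1)$, contradicting the conjecture.

*Step 5: proof of (ii).* We use a change of measure, in the spirit of the passage from high success probability to robustness in [26]. As measures,
$$P_U^{\otimes n}\ge(1-h_2)^n\bar P_U^{\otimes n}\ge e^{-s^b}\bar P_U^{\otimes n},$$
and likewise for $P_0$. On a sample from $\bar P_U$, an estimator as in (ii) is therefore within $\varrho$ of $\mathrm{Cov}(P_U)$ with probability at least $4/5$. The same holds for $\bar P_0$ and $\mathrm{Cov}(P_0)$. Declare a clique if the output is farther than $\varrho$ from $\mathrm{Cov}(P_0)$. By (8) and (11), the error probabilities again sum to at most $2/5+o(1)$. ■

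## References

[1] Anonymous, "Robust sparse large covariance matrix estimation under Huber loss," manuscript.

[2] P. J. Bickel and E. Levina, "Covariance regularization by thresholding," *Ann. Statist.*, vol. 36, 2008.

[3] T. T. Cai and H. H. Zhou, "Optimal rates of convergence for sparse covariance matrix estimation," *Ann. Statist.*, vol. 40, 2012.

[4] Y. Ke, S. Minsker, Z. Ren, Q. Sun, and W.-X. Zhou, "User-friendly covariance estimation for heavy-tailed distributions," *Statist. Sci.*, vol. 34, 2019.

[5] M. Avella-Medina, H. S. Battey, J. Fan, and Q. Li, "Robust estimation of high-dimensional covariance and precision matrices," *Biometrika*, vol. 105, 2018.

[6] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, vol. 46, 2018.

[7] S. Mendelson and N. Zhivotovskiy, "Robust covariance estimation under $L_4$–$L_2$ norm equivalence," *Ann. Statist.*, vol. 48, 2020.

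[8] P. Abdalla and N. Zhivotovskiy, "Covariance estimation: Optimal dimension-free guarantees for adversarial corruption and heavy tails," *J. Eur. Math. Soc.*, vol. 28, 2026.

[9] Y. Cherapanamjeri, N. Tripuraneni, P. L. Bartlett, and M. I. Jordan, "Optimal mean estimation without a variance," in *COLT*, 2022.

[10] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *FOCS*, 2017.

[11] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," in *COLT*, 2020.

[12] I. Diakonikolas, D. M. Kane, J. C. H. Lee, and A. Pensia, "Outlier-robust sparse mean estimation for heavy-tailed distributions," in *NeurIPS*, 2022.

[13] Y. Cherapanamjeri, S. B. Hopkins, T. Kathuria, P. Raghavendra, and N. Tripuraneni, "Algorithms for heavy-tailed statistics: Regression, covariance estimation, and beyond," in *STOC*, 2020.

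[14] T. T. Cai and Y. Wu, "Statistical and computational limits for sparse matrix detection," *Ann. Statist.*, vol. 48, 2020.

[15] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," in *COLT*, 2013.

[16] C. Gao, Z. Ma, and H. H. Zhou, "Sparse CCA: Adaptive estimation and computational barriers," *Ann. Statist.*, vol. 45, 2017.

[17] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," in *COLT*, 2018.

[18] J. Fan, W. Wang, and Z. Zhu, "A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery," *Ann. Statist.*, vol. 49, 2021.

[19] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *J. ACM*, vol. 64, 2017.

[20] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Statist.*, vol. 43, 2015.

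[21] V. Chernozhukov, D. Chetverikov, and K. Kato, "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors," *Ann. Statist.*, vol. 41, 2013.

[22] V. Feldman, "Dealing with range anxiety in mean estimation via statistical queries," in *ALT*, 2017.

[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[24] J. Friedman, J. Kahn, and E. Szemerédi, "On the second eigenvalue of random regular graphs," in *STOC*, 1989.

[25] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent," in *COLT*, 2021.

[26] K. Georgiev and S. B. Hopkins, "Privacy induces robustness: Information-computation gaps and sparse mean estimation," in *NeurIPS*, 2022.
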